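\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\onela}{\mathrm{1LA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}

\title{Linear Costs with Lookahead on the Unit Ball of a Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization with $1$-lookahead, a player sees a non-negative affine cost function, moves within a convex body, and pays the distance moved plus the cost of the new point. We ask for which norms this game, played on the unit ball, has a competitive ratio independent of the dimension $n$. For the Euclidean ball the ratio is at most $6$. For every other fixed $p\in(1,\infty)$, the ratio of the $p$-ball is $\Theta(n^{1-1/p})$. If the costs stay above zero by a margin $\eps$, it drops in high dimension to $\Theta((\log\frac1\eps/\log\log\frac1\eps)^{1-1/p})$. We also show that, among all twice continuously differentiable norms, a bounded ratio forces the ball to be within a polylogarithmic factor of an ellipsoid.
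\end{abstract}

\section{Introduction}
\label{sec:intro}
Many online problems charge a player both for the quality of a decision and for changing it. In the $1$-lookahead problem ($\onela$), the decisions are points of a convex body $K$. In round $t$ the player learns a cost function $c_t$, picks $x_t\in K$, and pays a service cost $c_t(x_t)$ and a movement cost $\|x_t-x_{t-1}\|$. The total is compared with that of the best offline sequence.

For arbitrary non-negative convex costs, the geometry of $\R^n$ hardly matters. A ratio of $O(n)$ is achievable in Euclidean space \cite{AGGT,Sellke} and indeed in every norm \cite{Sellke}, and Christianson \cite{Chr} recently proved an $\Omega(n)$ lower bound in every norm. Dimension-free ratios are known for Euclidean movement when the costs grow linearly away from their minimizers \cite{CGW} or are well conditioned \cite{AGG,HYJZ}.

For linear costs, all the difficulty comes from the shape of $K$. The simplex with $\ell_1$ movement is the uniform metrical task system, whose ratio is $\Theta(\log n)$ \cite{BLS,BCNS}. Bera, Choudhury, Das, Roy and Thathachar \cite{Bera} took $K$ to be a Euclidean ball of radius $D$. To keep the costs positive, they placed it in the positive orthant at distance $\eps$ from the coordinate hyperplanes, and they obtained the ratio $D/\eps$. They treated $p$-balls as well, but only for regret. Mayo \cite{Mayo} determined the small-loss regret of non-negative affine costs on $p$-balls for $p\ge2$, again without lookahead or movement.

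This leaves a basic question. Play $\onela$ on the unit ball of a norm, with movement measured in that norm. For which balls can the margin $\eps$ be removed without paying for the dimension, and what is the margin worth on the others?

\subsection{Our Contribution}
We allow every affine cost that is non-negative on $K$. On the simplex this is the usual class of costs, and on a ball it contains the class of \cite{Bera}. Our lower bounds use this larger class. Write $\rho_\eps(X)$ for the best competitive ratio on the unit ball of $X$ when the costs have margin $\eps$ (see Section~\ref{sec:prelim}), and $\rho(X)=\rho_0(X)$. Put
\[
\Lambda(s)=\frac{\ln(16+s)}{\ln\ln(16+s)},\qquad \Lambda(\infty)=\infty .
\]
\begin{itemize}
\item {\em All $p$-balls.} For every fixed $p$, all $n\ge2$ and all $0\le\eps\le1$,
\[
\rho_\eps(\ell_p^n)=
\begin{cases}
\Theta(\min\{\log n,1/\eps\}) & p=1,\\
\Theta(1) & p=2,\\
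\Theta\big(\min\{n,\Lambda(1/\eps)\}^{1-1/p}\big) & 1<p<\infty,\ p\ne2,\\
\Theta(\min\{n,1/\eps\}) & p=\infty .
\end{cases}
\]
The main result is the third line (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The other three follow from known ideas. In particular, the ratio $D/\eps$ of \cite{Bera} can be replaced by $6$, although we do not retain their separate bound on the service cost.

\item {\em Rounding the ball.} For $1<p<\infty$, $p\neq2$, changing the $\ell_p$-norm by a factor $1\pm1/n$ can lower the ratio without margin from $\Theta(n^{1-1/p})$ to $O((\log n/\log\log n)^{1-1/p})$. No change of that size does better.

\item {\em General norms.} If an $n$-dimensional norm is $C^2$ away from the origin and $\rho(X)=O(1)$, then its Banach--Mazur distance from $\ell_2^n$ is $(\log n)^{O(1)}$ (Theorem~\ref{thm:general}). Hence, for $p\ne2$, no smooth norm within a constant factor of $\ell_p^n$ has a dimension-free ratio.
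\end{itemize}
The last result resembles the theorem of Johnson and Naor \cite{JN} that dimension reduction almost characterizes Hilbert space. We do not know whether its smoothness assumption can be dropped, or whether the polylogarithm can be replaced by a constant.

One quantity drives these results. Near a point of the sphere, the service cost is governed by the curvature and the movement cost by the norm. What matters is the {\em number of scales} on which the two disagree. An adversary can reveal the scales one at a time, while the offline player crosses all of them in one move.

\subsection{Organization}
Section~\ref{sec:prelim} sets up the model and the tools. Section~\ref{sec:pball} treats $p$-balls and their roundings, and Section~\ref{sec:general} treats general norms. Lemmas not proved in the body are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
Let $X=(\R^n,\|\cdot\|)$ have unit ball $K$ and dual norm $\|\cdot\|_\star$. An affine function $c$ has {\bf margin} $\eps$ if $\min_Kc\ge\eps\|\nabla c\|_\star$. Constant costs can be ignored, and every other cost of margin $\eps$ has the form
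\begin{equation}\label{eq:cost}
c(x)=\lambda\,(m+1-\ip fx),\qquad \lambda>0,\quad \|f\|_\star=1,\quad m\ge\eps .
\end{equation}
We write $y$ for a minimizer of $c$ on $K$, so that $\|y\|=\ip fy=1$. After translation and scaling, the costs of \cite{Bera} have margin $\eps/D$.

An algorithm starting at $x_0=0$ is {\bf $\rho$-competitive} if $\sum_t(c_t(x_t)+\|x_t-x_{t-1}\|)\le\rho\cdot\opt+b$ for every sequence of costs of margin $\eps$. Here $\opt$ is the offline minimum of the same sum, and $b$ does not depend on the sequence. The infimum of such $\rho$ is $\rho_\eps(X)$. Replacing a random decision by its mean does not increase the cost, so randomization does not help \cite{BGKPSS}. Each of our lower bounds describes one {\bf phase}, which is repeated until $b$ is negligible.

The {\bf Banach--Mazur distance} $d_X$ is the least $d$ such that $\mathcal E\subseteq K\subseteq d\,\mathcal E$ for some centered ellipsoid $\mathcal E$. For $1<p\le2$, the {\bf type constant} $T_p(X)$ is the least $T$ such that $\Ex\|\sum_i\sigma_iv_i\|^p\le T^p\sum_i\|v_i\|^p$ for all finite families of vectors, where the $\sigma_i$ are independent random signs. We need two classical results, both only in Section~\ref{sec:general}.

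\begin{fact}[Kwapie\'n \cite{Kw}, with Tomczak-Jaegermann \cite{TJ}]\label{fact:kw}
Let $\dim X\le n$ and let $g_1,\dots,g_n$ be independent standard Gaussians. If
$\Delta^{-1}\sum_i\|v_i\|^2\le\Ex\|\sum_ig_iv_i\|^2\le\Delta\sum_i\|v_i\|^2$
for all $v_1,\dots,v_n\in X$, then $d_X\le C\Delta$ for an absolute constant $C$.
\end{fact}

\begin{fact}[Pisier \cite{Pis}]\label{fact:pis}
For every $N$ and $\delta\in(0,1)$ there are $p>1$ and $T$ with the following property. If $X$ has no $N$ unit vectors $v_i$ such that $\|\sum_ia_iv_i\|\ge(1-\delta)\sum_i|a_i|$ for all $a\in\R^N$, then $T_p(X)\le T$.
\end{fact}

Our algorithms are averages of random processes that jump at a rate set by the current cost, as in coin-flipping algorithms for page migration \cite{West}. This lets us use potentials that are not convex.

\begin{lemma}[Averaging Lemma]\label{lem:avg}
Let $Z$ be a set of states, $\pi:Z\to K$ a map, and $\Psi:Z\times K\to[0,\infty)$ a bounded function that is $\rho$-Lipschitz in its second argument. Suppose that each allowed cost $c$ assigns to each state $x$ finitely many jumps $x\to x^j$, with rates $q_j\ge0$ whose sum is bounded over $x$, such that
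\begin{equation}\label{eq:avg}
c(\pi x)+\sum_jq_j\Big(\|\pi x^j-\pi x\|+\Psi(x^j,u)-\Psi(x,u)\Big)\le\rho\,c(u)\qquad\text{for all }u\in K .
\end{equation}
Then there is a deterministic $\rho$-competitive algorithm.
\end{lemma}

\section{The setting of $p$-balls}
\label{sec:pball}

\subsection{Warmup: $p=1,2,\infty$}
On the Euclidean sphere an affine cost agrees with a perfectly conditioned quadratic, so a constant ratio can also be derived from \cite{AGG}. We give a direct proof because it is the model for Section~\ref{sec:alg}.

\begin{theorem}\label{thm:warm}
For all $n$, $\rho(\ell_2^n)\le6$. For $n\ge2$ and $0\le\eps\le1$, $\rho_\eps(\ell_1^n)=\Theta(\min\{\log n,1/\eps\})$ and $\rho_\eps(\ell_\infty^n)=\Theta(\min\{n,1/\eps\})$.
\end{theorem}

The lower bounds come from the following version of the hypercube argument of Friedman and Linial \cite{FL}.

\begin{lemma}\label{lem:signs}
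Let $\|f_j\|_\star\le1$ for $j=1,\dots,k$. Suppose that for each $\sigma\in\{\pm1\}^k$ some $u_\sigma\in K$ has $\sigma_j\ip{f_j}{u_\sigma}\ge1-\delta$ for all $j$. Then $\rho_\eps(X)\ge k/(2+k(\eps+\delta))$.
\end{lemma}
\begin{proof}
In step $j$ of a phase, choose $\sigma_j$ so that $\sigma_jf_j$ is non-positive at the algorithm's current point, and present $1+\eps-\sigma_j\ip{f_j}{\cdot}$. The algorithm pays at least $1$ per step. Moving to $u_\sigma$ at the start of the phase and staying there costs at most $2+k(\eps+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
For $p=2$, let $Z$ be the sphere, $\pi$ the identity, and $\Psi(x,u)=6\|x-u\|_2$. Put $r=\|x-y\|_2$ and $s=\|u-y\|_2$. Then $c(x)=\lambda(m+r^2/2)$ and $c(u)\ge\lambda(m+s^2/2)$. Jump to $y$ at rate $\lambda r/4$. The left side of \eqref{eq:avg} is at most
\[
\lambda\Big(m+\frac{r^2}2+\frac r4\big(r+6(2s-r)\big)\Big)=\lambda\Big(m+3s^2-\frac34(r-2s)^2\Big)\le6\,c(u).
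\]

In any norm, staying at $0$ is $(1+1/\eps)$-competitive. On the cube, a non-negative affine cost is a sum of non-negative affine costs of single coordinates. Running the above algorithm in each coordinate is $6$-competitive for $\ell_1$ movement, and so $6n$-competitive for $\ell_\infty$ movement.

For $p=1$, a point $u\in K$ is the mean of the distribution giving mass $(\pm u_i)_++(1-\|u\|_1)/(2n)$ to the vertex $\pm e_i$. This distribution is a $1$-Lipschitz function of $u$ in total variation. By coupling, restricting the offline player to vertices costs a factor of at most $2$ and an additive constant. The vertices form a uniform metric space, on which there is a randomized $O(\log n)$-competitive algorithm \cite{BLS}.

For the lower bounds, apply Lemma~\ref{lem:signs} with $\delta=0$. In $\ell_\infty^n$ take $k=n$ and $u_\sigma=\sigma$. In $\ell_1^n$ take $k=\lfloor\log_2n\rfloor$ and let the $u_\sigma$ be distinct coordinate vectors.
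\end{proof}

\subsection{An algorithm for the $\ell_p$-norm}
\label{sec:alg}
Fix $1<p<\infty$ and $n\ge2$. In the rest of Section~\ref{sec:pball} and in Appendices~\ref{app:energy} and~\ref{app:drift}, the constants $C$ and those implicit in $O$, $\lesssim$ and $\approx$ depend only on $p$.

We treat the $p$-ball and its rounding together. For $\tau\in\{0,n^{-2}\}$ let
\[
\varphi(t)=(t^2+\tau^2)^{p/2}-\tau^p,\qquad \Phi(x)=\sum_i\varphi(x_i),
\]
and let $X_\tau$ be the space with unit ball $K=\{\Phi\le1\}$. Thus $X_0=\ell_p^n$, and for $\tau>0$ the norm is smooth away from the origin. The role of $\tau$ is similar to that of the shift of the entropy in \cite{Bera}. If $\Phi(x)=1$, then $\sum_i(x_i^2+\tau^2)^{p/2}=1+n\tau^p$, so $\|x\|_p$ is within $n^{1/p}\tau\le1/n$ of $1$. Hence
\begin{equation}\label{eq:close}
\big|\,\|x\|_p-\|x\|\,\big|\le\|x\|/n\qquad\text{for all }x .
\end{equation}

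\begin{theorem}\label{thm:upper}
For $0\le\eps\le1$ we have $\rho_\eps(\ell_p^n)\lesssim\min\{n,\Lambda(1/\eps)\}^{1-1/p}$. For $\tau=n^{-2}$ we have $\rho(X_\tau)\lesssim\Lambda(n)^{1-1/p}$.
\end{theorem}

\begin{proof}
We first replace the cost by a sum over coordinates, the {\em energy}
\[
E(x,y)=\sum_ie(x_i,y_i),\qquad e(a,b)=|a-b|^2\,(|a-b|+|b|+\tau)^{p-2},
\]
with $e(a,a)=0$. The states are $Z=[-2,2]^n$, and $\pi x=x/\max\{\|x\|,\frac12\}$. The map $\pi$ is $4$-Lipschitz, because the radial retraction onto $K$ is $2$-Lipschitz.

\begin{lemma}\label{lem:energy}
For all $x,y,z\in\R^n$ we have $E(x,y)\approx E(y,x)$ and $E(x,y)\lesssim E(x,z)+E(z,y)$. If $\|y\|=\|f\|_\star=\ip fy=1$, then
\[
E(u,y)\lesssim1-\ip fu\quad(u\in K),\qquad 1-\ip f{\pi x}\lesssim E(x,y)\quad(x\in\R^n).
\]
\end{lemma}

\noindent{\bf Windows.}
The energy of a coordinate is its displacement to the power $p$, times a factor that depends on the {\em relative} displacement. We therefore sort the coordinates by relative displacement into overlapping windows. Let $A\ge10$ be a parameter, $\theta_j=A^{-j}$ and $\Gamma=(2A^2)^{|p-2|}$. For reals $a,b$ write $r=|a-b|$ and $w=|b|+\tau$, and set
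\[
F_0(a,b)=(r-\theta_2w)_+,\qquad
F_j(a,b)=\big(\min\{r-\theta_{j+2}w,\ 4(\theta_jw-r)\}\big)_+\quad(j\ge1).
\]
These functions have four properties.
\begin{itemize}
\item[(W1)] $F_j\le r$, and $F_j>0$ exactly when $\theta_{j+2}w<r<\theta_jw$, the second inequality being omitted for $j=0$. So at most two of the $F_j(a,b)$ are positive.
\item[(W2)] $F_j$ is $5$-Lipschitz in each argument.
\item[(W3)] Some $j$ has $F_j\ge r/2$. For $r>0$, take the least $j\ge0$ with $r\ge2\theta_{j+2}w$.
\item[(W4)] If $F_j>0$, then $\Gamma^{-1}e(a,b)\le\theta_j^{2-p}r^p\le\Gamma e(a,b)$. Indeed $e(a,b)=r^p\xi^{2-p}$, where $\xi=r/(r+w)$ lies in $[\theta_{j+2}/2,\theta_j]$.
\end{itemize}
We apply $F_j$ to vectors coordinatewise. By (W1) and \eqref{eq:close},
\begin{equation}\label{eq:small}
\|F_j(x,u)\|_p\le2\theta_j\qquad(j\ge1,\ u\in K).
\end{equation}

\noindent{\bf The algorithm.}
Let the cost be \eqref{eq:cost}, with minimizer $y$. The jump $x\to x^j$ empties window $j$. It changes only the coordinates with $F_j(x_i,y_i)>0$, and keeps each on the same side of $y_i$. If $F_j=r-\theta_{j+2}w$, the coordinate is {\em pulled} in to distance $\theta_{j+2}w$ from $y_i$. Otherwise it is {\em pushed} out to distance $\theta_jw$. A push increases the energy, but it is a cheap way to leave the window. With $a_j=\|F_j(x,y)\|_p$ we have $F_j(x^j,y)=0$ and $\|x^j-x\|_p\le a_j$. The jump is made at rate $\lambda R_j$, where
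\[
R_j=\Gamma\theta_j^{2-p}a_j^{p-1}.
\]
Put $R=\sum_jR_j$ and $V=\sum_jR_ja_j$. At most $2n$ terms are non-zero. By (W3), (W4) and \eqref{eq:small},
\begin{equation}\label{eq:EV}
E(x,y)\le2^pV,\qquad R\lesssim\Gamma(1+a_0^{p-1})\lesssim\Gamma+V .
\end{equation}
In particular $R$ is bounded on $Z$. By Lemma~\ref{lem:energy}, the process incurs cost at rate
\begin{equation}\label{eq:pay}
c(\pi x)+\sum_j\lambda R_j\|\pi x^j-\pi x\|\le\lambda(m+CV).
\end{equation}

\noindent{\bf The potential.}
Let $\Psi(x,u)=\sum_{l\ge0}\|F_l(x,u)\|_p$. Its windows are centered at the offline point $u$, whereas those of the algorithm are centered at $y$. The key lemma says that the offline service cost pays for this mismatch.

\begin{lemma}\label{lem:drift}
There is $C_0=C_0(p)>0$ such that, for all $x\in Z$ and $u\in K$,
\[
\sum_jR_j\big(\Psi(x^j,u)-\Psi(x,u)\big)\le-V/8+A^{C_0}E(u,y).
\]
\end{lemma}

Let $\Psi_k$ be the sum of the $k$ largest terms of $\Psi$. Each coordinate contributes to at most four of the vectors $F_l(x,u)-F_l(x,u')$. So H\"older's inequality and (W2) give
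\begin{equation}\label{eq:lip}
|\Psi_k(x,u)-\Psi_k(x,u')|\le k^{1-1/p}\Big(\sum_l\|F_l(x,u)-F_l(x,u')\|_p^p\Big)^{1/p}\le20\,k^{1-1/p}\|u-u'\|_p .
\end{equation}
Let $H=\Psi(x,u)-\Psi_k(x,u)$, and suppose $k$ is large enough that always
\begin{equation}\label{eq:tail}
RH\le V/16+E(u,y)+\eps .
\end{equation}
Since $\Psi_k(x^j,u)\le\Psi(x^j,u)$, Lemma~\ref{lem:drift} then gives
\[
\sum_jR_j\big(\Psi_k(x^j,u)-\Psi_k(x,u)\big)\le-V/16+2A^{C_0}E(u,y)+\eps .
\]
A constant multiple of $\Psi_k$ therefore cancels the term $CV$ in \eqref{eq:pay}. What remains is $\lesssim\lambda(m+A^{C_0}E(u,y))\lesssim A^{C_0}c(u)$, by $m\ge\eps$ and Lemma~\ref{lem:energy}. With \eqref{eq:lip}, Lemma~\ref{lem:avg} yields
\begin{equation}\label{eq:ratio}
\rho_\eps(X_\tau)\lesssim k^{1-1/p}+A^{C_0}.
\end{equation}

\noindent{\bf Choice of parameters.}
We ensure \eqref{eq:tail} in three ways.

(a) If $k=2n$, then $H=0$. Taking $A=10$ gives the ratio $O(n^{1-1/p})$.

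(b) Let $\eps>0$. By \eqref{eq:small}, $H\le\sum_{l\ge k}2\theta_l\le3A^{-k}$. By \eqref{eq:EV}, $RH\lesssim(\Gamma+V)A^{-k}$. As $\Gamma\le A^C$, some $k=O(1+\ln(1/\eps)/\ln A)$ suffices.

(c) Let $\tau=n^{-2}$. For distinct $a,b\in[-2,2]$, the quotient $e(a,b)/|a-b|^2$ now lies in $[n^{-C},n^C]$. If $a_j>0$, some coordinate in window $j$ has $a_j\le nr$, so (W4) gives $R_j\le\Gamma^2n^{p-1}e(x_i,y_i)/r$. Thus $R\le\Gamma^2n^C\|x-y\|_\infty$. If $H>0$, let $l$ be the least index with $F_l(x,u)\ne0$. Then $\theta_{l+2}\tau\le\|x-u\|_\infty$, and so $H\le3\theta_{l+k}\le3A^{2-k}n^2\|x-u\|_\infty$. Together,
\[
RH\le A^{C-k}n^C\big(\|x-y\|_\infty^2+\|u-y\|_\infty^2\big)\le A^{C-k}n^{C'}\big(V+E(u,y)\big).
\]
Hence some $k=O(1+\ln n/\ln A)$ suffices, even with $\eps=0$.

Put $s=1/\eps$ in case (b) and $s=n$ in case (c), and take $A=\max\{10,\Lambda(s)^{(1-1/p)/C_0}\}$. Then $\ln A\gtrsim\ln\ln(16+s)$, so $k\lesssim\Lambda(s)$. Both terms of \eqref{eq:ratio} are $O(\Lambda(s)^{1-1/p})$.
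\end{proof}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Let $p\ne2$. For $0\le\eps\le1$ we have $\rho_\eps(\ell_p^n)\gtrsim\min\{n,\Lambda(1/\eps)\}^{1-1/p}$. Moreover, every norm satisfying \eqref{eq:close} has $\rho(X)\gtrsim\Lambda(n)^{1-1/p}$.
\end{theorem}

\begin{proof}
We inscribe in the sphere a small cube whose edges have equal lengths but very different energies. Let $2\le k\le n/2$. Since $p\ne2$, there are $w_1,\dots,w_k>0$ with $w_{j+1}^{p-2}=w_j^{p-2}/k$. Put $h=\frac12\min_jw_j$. For $\sigma\in\{\pm1\}^k$ let
\[
y(\sigma)=(w_1+\sigma_1h,\ w_1-\sigma_1h,\ \dots,\ w_k+\sigma_kh,\ w_k-\sigma_kh,\ 0,\dots,0).
\]
All these vectors have the same norm, and we scale the $w_j$ so that it is $1$. Then $h$ and all the $w_j$ lie in $[k^{-Ck},1]$. So there is $C_1=C_1(p)$ such that $\eps\le k^{-C_1k}$ implies $\eps\le h^2w_j^{p-2}/k$ for all $j$. Assume this.

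In step $j$ of a phase, choose $\sigma_j$ so that coordinate $2j-1$ of the algorithm's point is at distance at least $h$ from $w_j+\sigma_jh$. Present the cost \eqref{eq:cost} with minimizer $y(\sigma_1,\dots,\sigma_j,1,\dots,1)$, with $m=\eps$, and with $\lambda=\lambda_j=1/(hw_j^{p-2})$. Either the algorithm moves at least $h/2$, or that coordinate stays at distance at least $h/2$. In the second case Lemma~\ref{lem:energy} shows that it pays $\gtrsim\lambda_jh^2w_j^{p-2}=h$, because $e(a,b)$ increases with $|a-b|$. So the phase costs it $\gtrsim kh$.

The offline player goes to $y(\sigma)$ at the start of the phase. From the previous vertex this costs at most $2h(2k)^{1/p}$. By Lemma~\ref{lem:energy}, its service cost in step $j$ is
\[
\lesssim\lambda_j\Big(\eps+\sum_{l>j}h^2w_l^{p-2}\Big)\lesssim h/k .
\]
Hence $\rho_\eps(\ell_p^n)\gtrsim k^{1-1/p}$. Take $k=\lfloor\min\{n,\Lambda(1/\eps)\}/C\rfloor$ with $C$ large. If $k\ge2$, both conditions on $k$ hold. Otherwise the claim follows from $\rho_\eps\ge1$.

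For the last statement we may assume $n\ge4$. Rescaling a norm does not change $\rho$, so we may assume that $K$ lies inside the $p$-ball and contains $1-2/n$ times it. Use the same costs with $m=0$, and place the offline player at $(1-2/n)y(\sigma)$. This adds at most $2\lambda_j/n$ to its cost in step $j$, so the calculation above applies with $2/n$ in place of $\eps$.
\end{proof}

\section{The setting of general norms}
\label{sec:general}
We now show that the obstruction of Theorem~\ref{thm:lower} appears on every smooth ball that is far from an ellipsoid. In this section and in Appendix~\ref{app:general}, $C$ is an absolute constant.

\begin{theorem}\label{thm:general}
Let $X$ have dimension $n\ge4$ and a norm that is $C^2$ away from the origin.
\begin{itemize}
\item[(a)] If $\rho(X)\le L$, then $d_X\le C(\log_2n)^{\kappa(L)}$, where $\kappa(L)$ depends only on $L$.
\item[(b)] If $d_X\ge n^\delta$ with $\delta>0$, then $\rho(X)\ge\Lambda(n)^{1-1/p}/(C_\delta T_p(X))$ for all $1<p\le2$, where $C_\delta$ depends only on $\delta$.
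\end{itemize}
\end{theorem}

\begin{proof}
Let $y$ be a point of $K$ of greatest Euclidean length. Then $\|x\|\ge\|x\|_2/\|y\|_2$ for all $x$, with equality at $y$. So the Hessian of the norm at $y$ is positive definite on the tangent hyperplane $Y=y^\perp$. It defines an inner product $(\cdot,\cdot)$ and a norm $|\cdot|$ on $Y$ with
\begin{equation}\label{eq:elliptic}
\|y+v\|=1+\tfrac12|v|^2+o(|v|^2)\qquad(v\in Y,\ v\to0).
\end{equation}
Smoothness is used only to obtain this one point.

We compare the two norms on $Y$ through Peetre's $K$-functional
\[
N_\mu(v)=\min_{z\in Y}\big(|z|/\mu+\|v-z\|\big).
\]
Each $N_\mu$ is a norm, and $N_\mu\le\|\cdot\|$. As $\mu$ grows, $N_\mu$ decreases continuously to zero, while $\mu N_\mu$ does not decrease. Choose $\mu_0$ so small that $N_{\mu_0}=\|\cdot\|$. Given $\mu_i$, stop and set $k=i$ if $N_{\mu_i}\le\frac12\|\cdot\|$. Otherwise choose $\mu_{i+1}>\mu_i$ with
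\begin{equation}\label{eq:scale}
\max_{v\in Y,\ \|v\|=1}\big(N_{\mu_i}(v)-N_{\mu_{i+1}}(v)\big)=\tfrac12 .
\end{equation}
The left side is at most $1-\mu_i/\mu_{i+1}$. So $\mu_{i+1}\ge2\mu_i$, and the process stops. The integer $k$ is our number of scales. Many scales make the game hard, and few scales make the norm nearly Euclidean.

\begin{lemma}\label{lem:many}
For $1<p\le2$ we have $\rho(X)\ge(k/\ln(k+2))^{1-1/p}/(C\,T_p(X))$.
\end{lemma}

\begin{lemma}\label{lem:few}
For $0<\gamma\le\frac12$ we have $d_X\le C\gamma^{-k}n^{18\gamma}$.
\end{lemma}

For (a), let $J=\lfloor3L\rfloor+1$. Suppose that $X$ had unit vectors $u_\sigma$, $\sigma\in\{\pm1\}^J$, with $\|\sum a_\sigma u_\sigma\|\ge(1-1/J)\sum|a_\sigma|$ for all $a$. By the Hahn--Banach theorem there would be $f_j$ with $\|f_j\|_\star\le1$ and $\ip{f_j}{u_\sigma}=(1-1/J)\sigma_j$. Lemma~\ref{lem:signs} would give $\rho(X)\ge J/3>L$. So Fact~\ref{fact:pis} applies, and provides $p>1$ and a bound on $T_p(X)$ that depend only on $L$. Lemma~\ref{lem:many} now gives $k\le\kappa(L)$. Apply Lemma~\ref{lem:few} with $\gamma=1/\log_2n$.

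For (b), we may assume $\delta\le1$. Lemma~\ref{lem:few} with $\gamma=\delta/36$ gives $(36/\delta)^k\ge n^{\delta/2}/C$. So $k\ge(\ln n)/C_\delta$ once $n$ is large in terms of $\delta$, and Lemma~\ref{lem:many} finishes the proof. For smaller $n$, use $\rho(X)\ge1$ and $T_p(X)\ge1$.
\end{proof}

Recall that $\ell_p^n$ is at distance $n^{|1/p-1/2|}$ from $\ell_2^n$, and has bounded type $\min\{p,2\}$ constant for $1<p<\infty$. For such $p\ne2$, every smooth norm within a constant factor of $\ell_p^n$ thus has ratio $\Omega(\Lambda(n)^{1-1/\min\{p,2\}})$. For $p<2$ this matches Theorem~\ref{thm:upper}, so the dependence on $n$ in part (b) is best possible.

\appendix
\bigskip
\noindent{\large\bf Appendix}

\section{The Averaging Lemma}
\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Run a continuous-time Markov chain $(z_s)$ from any fixed state, using the jumps of $c_t$ during the interval $[t-1,t]$. Let $W_t$ be the distance travelled by $\pi z_s$ in that interval, and let $(u_t)$ be an offline sequence. The rates are bounded, so Dynkin's formula and \eqref{eq:avg} give
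\[
\Ex\Big[\int_{t-1}^tc_t(\pi z_s)\,ds+W_t+\Psi(z_t,u_t)-\Psi(z_{t-1},u_t)\Big]\le\rho\,c_t(u_t).
\]
Also $\Psi(z_{t-1},u_t)\le\Psi(z_{t-1},u_{t-1})+\rho\|u_t-u_{t-1}\|$. Summing over $t$, the expected cost of the chain is at most $\rho\cdot\opt+\Psi(z_0,0)$.

The algorithm plays $x_t=\int_0^1\Ex[\pi z_{t-1+s}]\,ds\in K$, which depends only on $c_1,\dots,c_t$. Since $c_t$ is affine, the service cost equals the expected service cost of the chain. For each $s\in[0,1]$ we have $\sum_{t\ge2}\|\pi z_{t-1+s}-\pi z_{t-2+s}\|\le\sum_tW_t$. By convexity of the norm, the movement cost is at most $1+\Ex\sum_tW_t$.
\end{proof}

\section{Costs and energy}
\label{app:energy}
For $\tau=0$ the estimates below are the standard comparison between the Bregman divergence of $\|\cdot\|_p^p$ and the Mazur map.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For fixed $\beta>-1$ and $a\neq b$,
\begin{equation}\label{eq:int}
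\int_0^1(1-t)\big(|b+t(a-b)|+\tau\big)^\beta dt\approx\int_0^1\big(|b+t(a-b)|+\tau\big)^\beta dt\approx(|a|+|b|+\tau)^\beta .
\end{equation}
To see this, scale so that $|a|+|b|+\tau=1$. The quantity raised to the power $\beta$ is then at most $1$, and for $\eta<1/6$ it is at most $\eta$ only on a set of measure at most $12\eta$. These two facts bound both integrals above and below.

We have $\varphi''(t)=p(t^2+\tau^2)^{p/2-2}((p-1)t^2+\tau^2)\approx(|t|+\tau)^{p-2}$ for $t\ne0$. By \eqref{eq:int}, the Bregman divergence satisfies
\[
B_\varphi(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)\approx e(a,b),
\]
and $\varphi(t)\approx t\varphi'(t)\approx t^2(|t|+\tau)^{p-2}$. So $M(t)=\operatorname{sgn}(t)\sqrt{\varphi(t)}$ has $M'(t)\approx(|t|+\tau)^{p/2-1}$. Applying $M$ coordinatewise and using \eqref{eq:int} again, we get $E(x,y)\approx\|Mx-My\|_2^2$. This proves the first two claims.

Next, $f=\nabla\Phi(y)/\ip{\nabla\Phi(y)}y$, and the denominator is $\approx\Phi(y)=1$. So for $u\in K$,
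\begin{equation}\label{eq:breg}
1-\ip fu\approx\ip{\nabla\Phi(y)}{y-u}=B_\Phi(u,y)+1-\Phi(u)\approx E(u,y)+1-\Phi(u).
\end{equation}
This proves the third claim.

Finally, let $\nu=\|x\|$. By convexity, $\Phi(x)\ge\nu$ if $\nu\ge1$ and $\Phi(x)\le\nu$ if $\nu\le1$. Hence
\[
|\sqrt\nu-1|\le\big|\,\|Mx\|_2-\|My\|_2\big|\lesssim E(x,y)^{1/2}.
\]
If $\nu\notin[\frac12,2]$, then $E(x,y)\gtrsim1$ and the last claim is immediate. Otherwise $\pi x=x/\nu$ lies on the sphere, and $E(x,\pi x)\approx(\nu-1)^2\Phi(\pi x)\lesssim E(x,y)$. Therefore $E(\pi x,y)\lesssim E(x,y)$, and \eqref{eq:breg} with $u=\pi x$ finishes the proof.
\end{proof}

\section{The drift of the potential}
\label{app:drift}

\subsection{A single jump}
Put $\gamma=1/(2p)$. Define vectors $g_j$ and $g_j'$ by
\begin{align*}
g_j(i)&=|x_i-y_i|^{1-\gamma}\,|u_i-y_i|^\gamma\ \mathbf 1[F_j(x_i,y_i)>0],\\
g_j'(i)&=|x_i-u_i|^{1-\gamma}\,|u_i-y_i|^\gamma\ \mathbf 1[F_j(x_i,u_i)>0].
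\end{align*}

\begin{lemma}\label{lem:jump}
$\Psi(x^j,u)-\Psi(x,u)\le-a_j/2+C(\|g_j\|_p+\|g_j'\|_p)$.
\end{lemma}

\begin{proof}
Let $D_l=F_l(x^j,y)-F_l(x,y)$ and $D_l'=F_l(x^j,u)-F_l(x,u)$. Both vanish at coordinates that the jump does not move. In Steps 1 and 2 we fix a moved coordinate $i$, omit it from the notation, and write $r=|x_i-y_i|$, $s=|u_i-y_i|$ and $w=|y_i|+\tau$.

\medskip\noindent{\bf Step 1: $D_l=0$ for $|l-j|\ge2$, and $D_l\le F_j(x,y)/4$ for $|l-j|=1$.}
The first claim follows from (W1), since the coordinate lies in the closure of window $j$ both before and after the jump.

For $l=j-1$, note that $F_{j-1}=(r-\theta_{j+1}w)_+$ at distances $r\le\theta_jw$. A pull does not increase it. A push increases it by at most $\theta_jw-r=F_j(x,y)/4$.

For $l=j+1$, a push makes $F_{j+1}$ zero. A pull from $r\le5\theta_{j+2}w$ does not increase it, because $F_{j+1}$ is non-decreasing in the distance up to $\theta_{j+1}w/2\ge5\theta_{j+2}w$. After a pull from $r>5\theta_{j+2}w$, its value is at most $\theta_{j+2}w\le(r-\theta_{j+2}w)/4=F_j(x,y)/4$.

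\medskip\noindent{\bf Step 2: $|D_l'-D_l|\lesssim\alpha_l^\gamma\,r^{1-\gamma}s^\gamma$, where $\alpha_l=\min\{1,A^{2-|l-j|}\}$.}
The coordinate moves by at most $r$. So (W2), applied in either argument, gives
\[
|D_l'-D_l|\le10\min\{r,s\}.
\]
This settles the case $|l-j|\le2$. In the other cases $D_l=0$.

If $l\ge j+3$, then (W1) gives $|D_l'|\le\theta_l(w+s)\le2\alpha_l\max\{r,s\}$, using $\theta_{j+2}w<r$. A weighted geometric mean of the two bounds is $\lesssim\alpha_l^\gamma\min\{r,s\}^{1-\gamma}\max\{r,s\}^\gamma$. This suffices because $\gamma\le\frac12$.

If $l\le j-3$ and $D_l'\ne0$, then the old or the new position lies in window $l$ around $u_i$. Both positions are within $\theta_jw$ of $y_i$, so $\theta_jw+s>\theta_{l+2}(w-s)$. It follows that $s\ge\theta_{l+2}w/4$ and $r<\theta_jw\le4\alpha_ls$. Hence $|D_l'|\le10r\le10r^{1-\gamma}(4\alpha_ls)^\gamma$.

\medskip\noindent{\bf Step 3: summing over the windows.}
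The following inequalities hold coordinatewise. For $l\ne j$,
\[
0\le F_l(x^j,u)\le F_l(x,u)+(D_l)_++|D_l'-D_l| .
\]
We have $\sum_l\alpha_l^\gamma\lesssim1$. By Steps 1 and 2, the terms of $\Psi$ with $l\ne j$ therefore increase by at most $a_j/2+C\|g_j\|_p$ in total.

For $l=j$, properties (W1) and (W2) give $-5g_j\le F_j(x,u)-F_j(x,y)\le5g_j'$. The left inequality shows that this term starts at no less than $a_j-5\|g_j\|_p$. Since $D_j=-F_j(x,y)$, the right one gives
\[
F_j(x^j,u)=F_j(x,u)-F_j(x,y)+(D_j'-D_j)\le5g_j'+Cg_j .
\]
So this term decreases by at least $a_j-C(\|g_j\|_p+\|g_j'\|_p)$.
\end{proof}

\subsection{Summing over the jumps}
\begin{proof}[Proof of Lemma~\ref{lem:drift}]
By Lemma~\ref{lem:jump} and Young's inequality,
\begin{equation}\label{eq:young}
\sum_jR_j\big(\Psi(x^j,u)-\Psi(x,u)\big)\le-V/4+C\Gamma\sum_j\theta_j^{2-p}\big(\|g_j\|_p^p+\|g_j'\|_p^p\big).
\end{equation}
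Fix a coordinate with $g_j(i)>0$, and let $r,s,w$ be as above. By (W4),
\[
\theta_j^{2-p}g_j(i)^p\le\Gamma\,e(x_i,y_i)\,(s/r)^{1/2}.
\]
Here $e(x_i,y_i)=\omega(r)$ and $e(u_i,y_i)=\omega(s)$, where $\omega(t)=t^2(t+w)^{p-2}$. This function satisfies $1\le t\omega'(t)/\omega(t)\le P$ with $P=\max\{2,p\}$. For $\delta\in(0,1)$, checking the cases $s\le\delta^2r$, $\delta^2r<s\le r$ and $s>r$ gives
\[
\omega(r)(s/r)^{1/2}\le\delta\,\omega(r)+\delta^{-2P}\omega(s).
\]
The same argument applies to $g_j'$, with $y$ and $u$ exchanged. Each coordinate lies in at most two windows around $y$ and two around $u$. So the last term of \eqref{eq:young} is at most
\begin{multline*}
C\Gamma^2\Big(\delta\big(E(x,y)+E(x,u)\big)+\delta^{-2P}\big(E(u,y)+E(y,u)\big)\Big)\\
\le C'\Gamma^2\big(\delta V+\delta^{-2P}E(u,y)\big),
\end{multline*}
by Lemma~\ref{lem:energy} and \eqref{eq:EV}. We may assume $C'\ge1$. Take $\delta=1/(8C'\Gamma^2)$. The first term becomes $V/8$. Since $A\ge10$ and $\Gamma\le A^C$, the coefficient of $E(u,y)$ is at most $A^{C_0}$.
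\end{proof}

\section{General norms}
\label{app:general}
Throughout this section we abbreviate $N_{\mu_i}$ to $N_i$.

\subsection{Many scales}
\begin{proof}[Proof of Lemma~\ref{lem:many}]
We may assume $k\ge2$.

\medskip\noindent{\bf One direction per scale.}
For $i<k$, let $v$ attain the maximum in \eqref{eq:scale}, and let $z$ attain the minimum defining $N_{i+1}(v)$. Then $N_{i+1}(v)\le1$ and $N_i(z)\ge N_i(v)-\|v-z\|\ge N_i(v)-N_{i+1}(v)$. Thus
\[
\|z\|\le2,\qquad|z|\le\mu_{i+1},\qquad N_i(z)\ge\tfrac12 .
\]
Let $g=\lceil\log_2k\rceil$ and $J=\lfloor k/(g+1)\rfloor\ge1$. For $j=1,\dots,J$, take $i=k-1-(j-1)(g+1)$, call the corresponding vector $z_j$, and put $\nu_j=\mu_i$. Since the $\mu_i$ at least double,
\begin{equation}\label{eq:dirs}
\|z_j\|\le2,\qquad N_{\nu_j}(z_j)\ge\tfrac12,\qquad\sum_{l>j}|z_l|\le2\nu_j/k .
\end{equation}

\noindent{\bf Affine costs near $y$.}
For small $h>0$, use the affine coordinates $(v,s)\in Y\times\R$ given by $x=(1-h^2s)y+hv$. The projection onto $Y$ along $y$ has norm at most $2$, so $\|x-x'\|\ge\frac h2\|v-v'\|$. Let $\psi_h(v)$ be the least $s$ for which $x\in K$, or $+\infty$ if there is none. This function is convex. By \eqref{eq:elliptic}, $\|x\|=1+h^2(\frac12|v|^2-s+o(1))$ uniformly on bounded sets as $h\to0$. So $\psi_h(v)\to\frac12|v|^2$ uniformly on bounded sets.

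For $b\in Y$, consider the affine function $G_b(x)=s-(b,v)+\frac12|b|^2$. On $K$ it is at least $\psi_h(v)-(b,v)+\frac12|b|^2$. This is a convex function of $v$ that tends to $\frac12|v-b|^2$ uniformly on bounded sets. By convexity, for fixed $b$ and $\nu>0$ and all small $h$, every $x\in K$ satisfies
\begin{equation}\label{eq:G}
G_b(x)\ge-\nu^2/J,\qquad\text{and}\qquad G_b(x)\ge\nu^2/64\ \text{ if }|v-b|\ge\nu/4 .
\end{equation}

\noindent{\bf A phase.}
Draw independent random signs $\sigma_1,\dots,\sigma_J$ and put $b_j=\sum_{l\le j}\sigma_lz_l$. In step $j$ present
\[
c_j=h\,\big(G_{b_j}/\nu_j^2+1/J\big).
\]
Only finitely many pairs $(b_j,\nu_j)$ can occur, so one small $h$ gives \eqref{eq:G} for all of them. In particular $c_j\ge0$ on $K$.

Let $v'$ and $v$ be the algorithm's coordinates before and after step $j$. By \eqref{eq:dirs} and the triangle inequality, at least one value of $\sigma_j$ gives $N_{\nu_j}(v'-b_j)\ge\frac12$. For that value, $|v-b_j|/\nu_j+\|v'-v\|\ge\frac12$. So the algorithm either pays service cost at least $h/64$ or moves at least $h/8$. Its expected cost per phase is at least $hJ/128$.

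The offline player spends the phase at the point with coordinates $(b_J,\psi_h(b_J))$, and travels between phases by way of $y$. By \eqref{eq:dirs}, its service cost is at most $hJ(2/k^2+1/J+o(1))\le4h$ for small $h$. Its expected movement is at most $2h\,\Ex\|b_J\|+o(h)\le5hT_p(X)J^{1/p}$. Hence $\rho(X)\ge J^{1-1/p}/(C\,T_p(X))$.
\end{proof}

\subsection{Few scales}
Enflo, Lindenstrauss and Pisier \cite{ELP} showed that a space with a Hilbertian subspace and a Hilbertian quotient is nearly Euclidean. The next proof adapts this idea, with the norms $N_i$ in place of a chain of quotients.

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Set $N_{k+1}=0$. We first show that, for $0\le i\le k$, every $v\in Y$ splits as
\begin{equation}\label{eq:split}
v=z+r,\qquad|z|/\mu_i\le N_i(v),\qquad\|r\|\le4N_{i+1}(v).
\end{equation}
Let $z$ attain the minimum defining $N_i(v)$. Then $N_i(r)=\|r\|$, since a cheaper splitting of $r$ would give a cheaper splitting of $v$. If $i=k$, the stopping rule forces $r=0$. If $i<k$, then \eqref{eq:scale} gives
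\[
\tfrac12\|r\|\le N_{i+1}(r)\le N_{i+1}(v)+\frac{|z|}{\mu_{i+1}}\le N_{i+1}(v)+\frac{\mu_i}{\mu_{i+1}}N_i(v)\le2N_{i+1}(v).
\]

Given $v,w\in Y$, put $t_i=(N_i(v)^2+N_i(w)^2)^{1/2}$. Split both vectors by \eqref{eq:split}. Then $N_i(v\pm w)\le|z_v\pm z_w|/\mu_i+6t_{i+1}$. The parallelogram law for $|\cdot|$ gives
\[
\Big(\tfrac12N_i(v+w)^2+\tfrac12N_i(v-w)^2\Big)^{1/2}\le t_i+6t_{i+1}.
\]
Define a new norm by $\tn v^2=\sum_{i=0}^k\gamma^{-2i}N_i(v)^2$. It satisfies $\|v\|\le\tn v\le2\gamma^{-k}\|v\|$. Multiply the last display by $\gamma^{-i}$ and take the $\ell_2$-norm over $i$. With $\beta=(1+6\gamma)^2$, this gives the right inequality in
\[
\beta^{-1}\big(\tn v^2+\tn w^2\big)\le\tfrac12\tn{v+w}^2+\tfrac12\tn{v-w}^2\le\beta\big(\tn v^2+\tn w^2\big).
\]
The left inequality is the right one applied to $v+w$ and $v-w$.

Consequently, for independent symmetric random vectors $U$ and $W$, the expectation $\Ex\tn{U+W}^2$ is within a factor $\beta$ of $\Ex\tn U^2+\Ex\tn W^2$. Halving a Gaussian sum of $n$ terms repeatedly verifies the hypothesis of Fact~\ref{fact:kw} for $(Y,\tn\cdot)$, with $\Delta=\beta^{\lceil\log_2n\rceil}\le16n^{18\gamma}$. So $(Y,\|\cdot\|)$ is within distance $C\gamma^{-k}n^{18\gamma}$ of a Euclidean space. Finally, $X=\R y\oplus Y$, with projections of norm at most $2$. This costs only another absolute factor.
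\end{proof}

\end{document}
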